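# Anchor-CompSGD: Law-by-Law Bounds for Comparison-Based Optimization under $(L_0,L_1)$-Smoothness and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees for MajorityVote-CompSGD require symmetric unimodal noise and depend on its law only through one moment. We ask how far they can be improved for each law separately. Suppose every comparison is corrupted by an independent draw from one arbitrary law, and put $L=L_0+L_1\varepsilon$, $K=\Delta L/\varepsilon^2$ and $\tau=\varepsilon^2/(L\sqrt d)$. We prove that finding an $\varepsilon$-stationary point takes $\Omega(dK/\omega(\tau)^2)$ comparisons, where $\omega$ is the modulus of continuity of $\arcsin\sqrt F$ and $F$ is the noise distribution function. The bound covers all randomized algorithms, provided that $K$ is large, $d$ exceeds $K$ by a logarithmic factor, and $L_0\ge Le^{-c\sqrt K}$. It is attained up to logarithms when the law is known and one point of sufficiently high value is given. In this setting, with $L_1=0$, every rate from $\varepsilon^{-2}$ to $\varepsilon^{-6}$ occurs, and uniform noise costs only $d^{3/2}\varepsilon^{-4}$. In the same parameter range, and without the extra point, we also find the worst-case complexity under symmetric unimodal noise with bounded $\kappa$-th moment, up to absolute constants and uniformly in $\kappa\in(0,2]$.

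## 1 Introduction

A noisy comparison returns one bit, and the value of that bit depends on the shape of the noise. The paper [CompSGD] compares two nearby points repeatedly and follows the majority. It proves convergence under generalized smoothness and heavy tails, but gives no lower bounds. This leaves open which of its factors and assumptions are needed, and whether nearby points are the right ones to compare. We describe the model (§1.1), earlier work (§1.2) and our answers (§1.3).

### 1.1 Problem statement

An algorithm receives a starting point $x^1\in\mathbb R^d$ and a bound $\Delta\ge f(x^1)-f^*$. It may adaptively query any ordered pair of points and observe

$$\phi(x,y)=\operatorname{sign}\big(f(x)-f(y)+\xi\big),$$

with ties broken by a fair coin. We call $f(x)-f(y)$ the *gap* of the pair. The algorithm *succeeds* if its output $\hat x$ satisfies $\|\nabla f(\hat x)\|\le\varepsilon$. Norms are Euclidean, and $c,C$ denote positive absolute constants.

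**Problem scales.** Throughout,

$$L=L_0+L_1\varepsilon,\qquad K=\frac{\Delta L}{\varepsilon^2},\qquad \tau=\frac{\varepsilon^2}{L\sqrt d}.$$

We assume $K\ge1$ and $d\ge2$. A gradient of norm $\varepsilon$ typically creates a gap of order $\tau$ across a random displacement of length $\varepsilon/L$.

**The modulus of the noise.** Let $p(a)$ be the probability of the answer $+1$ at gap $a$, also called the link function. Define

$$\Theta(a)=\arcsin\sqrt{p(a)},\qquad \omega(t)=\sup_{a\in\mathbb R}\big[\Theta(a+t)-\Theta(a)\big].$$

For $t>0$ we have $0<\omega(t)\le\pi/2$. The function $\omega$ is nondecreasing and subadditive, so a constant factor in $t$ changes it by at most a constant factor.

### 1.2 Related works

**CompSGD.** Suppose $\mathbb E|\xi|^\kappa\le\sigma^\kappa$. With spherical directions, Theorems 8 and 7 of [CompSGD] give, respectively,

$$O\Big(dK\Big[\frac1{\kappa^2}+\frac{d\sigma^2}{\tau^2}\Big]\Big)\quad\text{and}\quad O\Big(dK\Big[1+\Big(\frac{\sqrt d\,\sigma}{\tau}\Big)^{\frac\kappa{\kappa-1}}\Big]\Big).\tag{1}$$

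The first counts comparisons under symmetric unimodal noise. The second counts function values under centered noise with $\kappa\in(1,2]$. Both control the expected average gradient norm. By Markov's inequality, they imply success with probability $3/4$ after a constant change of $\varepsilon$.

**Other comparison models.** Jamieson et al. (2012) prove lower bounds for strongly convex objectives when reliability grows as a power of the gap. Saha et al. (2025) give convex upper bounds for general links. El Bakkali et al. (2026) study non-convex random search with votes.

For smooth links, Chen et al. (2026) obtain an $O(d^2\varepsilon^{-6})$ method and show that estimating one gradient costs $\Omega(d^2\varepsilon^{-4})$. Chayti et al. (2026) prove a lower bound of order $d^2$ on a convex family, without the factor coming from $\Delta$. Both lower bounds need a differentiable link with bounded Fisher information. This excludes uniform noise, Pareto noise and noise with atoms.

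**Sequential lower bounds.** Hidden chains with random rotations come from Carmon et al. (2020). Xia and Yuan (2026) add a workspace that gates each link of the chain, and obtain the product of dimension and chain length for function-value oracles. Our hard function has the same architecture.

### 1.3 Contributions

**A lower bound for every law.** We prove that $\Omega(dK/\omega(\tau)^2)$ comparisons are necessary in the high-dimensional range (2) below. No density, moment or shape condition is imposed on the noise (Theorem 1).

**The exact price of heavy tails.** In that range, the worst-case complexity over symmetric unimodal laws with $\mathbb E|\xi|^\kappa\le\sigma^\kappa$ is, up to absolute constants,

$$dK\max\Big\{1,\ \frac1{\kappa^2\log^2\big(1+\tau/(\kappa\sigma)\big)}\Big\}$$

(Theorem 2). The term $\kappa^{-2}$ in (1) can therefore be reduced by a squared logarithm, and no further.

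**A matching method.** Given a known law and one sufficiently bad reference point, Anchor-CompSGD attains the lower bound up to logarithms (Theorem 3). It needs neither symmetry nor unimodality. In general the reference point cannot be omitted (Proposition 1).

## 2 Lower and upper bounds for the comparison oracle under an arbitrary noise law

After the assumptions (§2.1), we analyze a backbone method (§2.2). We then state the lower bounds (§2.3) and the matching method (§2.5), with discussions in §2.4 and §2.6.

### 2.1 Assumptions

**Assumption 1 (Lower bound).** *We have $f^*=\inf f>-\infty$ and $f(x^1)-f^*\le\Delta$.*

**Assumption 2 ($(L_0,L_1)$-smoothness).** *The function $f$ is continuously differentiable, and for all $x,y$,*
$$\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f(u)\|\Big)\|x-y\|.$$

**Assumption 3 (Fixed noise law).** *Each oracle call uses an independent draw of $\xi$ from one probability law on $\mathbb R$.*

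The last assumption is needed only for Anchor-CompSGD.

**Assumption 4 (Anchor with reach $A\ge0$).** *The algorithm is given a point $\bar x$ with $f(\bar x)\ge f(x^1)+32\Delta+A$.*

For a coercive objective, every sufficiently distant point is an anchor.

### 2.2 Convergence of the backbone method

CompSGD probes and steps at the same distance. We separate the two distances, setting

$$c_0=\frac1{500},\qquad h=\frac{c_0\varepsilon}L,\qquad\gamma=\frac h{\sqrt d},\qquad\vartheta=c_0^2\tau,\qquad T=\Big\lceil\frac{80\,dK}{c_0}\Big\rceil.$$

---
**Algorithm 1** Two-radius CompSGD

For $k=1,\dots,T$:

1. Draw $\mathbf e^k$ uniformly from the unit sphere.
2. Obtain a guess $b^k\in\{-1,1\}$ for the sign of $D_k=f(x^k+h\mathbf e^k)-f(x^k-h\mathbf e^k)$.
3. Set $x^{k+1}=x^k-\gamma b^k\mathbf e^k$.

**Output:** $x^k$ for a uniformly random $k\le T$.

---

**Lemma 1 (Backbone convergence).** *Let Assumptions 1 and 2 hold. Suppose that, given the past and $\mathbf e^k$, the guess is correct with probability at least $3/4$ whenever $|D_k|\ge\vartheta$. Then*
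$$\frac1T\sum_{k=1}^T\mathbb E\|\nabla f(x^k)\|\le\frac\varepsilon{10},\qquad \mathbb P\Big(\max_{k\le T}f(x^k)-f^*>30\Delta\Big)\le\frac1{10}.$$

The proof is in Appendix A.3. The long probe is possible because the Taylor remainder concentrates on the sphere, an idea used by Shamir (2017).

All our guesses are built from votes. A *vote at level $\beta$* queries one pair $M$ times. It returns $+1$ if the fraction of positive answers is at least $\sin^2\beta$, and $-1$ otherwise. Level $\pi/4$ is the majority vote.

### 2.3 Lower bounds for the comparison oracle

**Theorem 1 (Lower bound for every noise law).** *There are absolute constants $c,C>0$ with the following property. Take any law in Assumption 3, and suppose*
$$K\ge C,\qquad d\ge CK\log\frac{4d}{\omega(\tau)},\qquad L_0\ge Le^{-c\sqrt K}.\tag{2}$$
*For every randomized algorithm making at most*
$$c\,\frac{dK}{\omega(\tau)^2}$$
*comparisons, there is a function satisfying Assumptions 1 and 2 on which it fails with probability at least $3/4$. This remains true if the algorithm knows the law and receives an anchor of any prescribed reach.*

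The proof is in Appendices A.5 and A.6. It rests on the following lemma, proved in Appendix A.4.

**Lemma 2 (Adaptive measurements through an arbitrary link).** *There is an absolute constant $c_1>0$ with the following property. Let $m\ge60$, $t>0$ and $U\sim N(0,I_m)$. In each round, a learner adaptively chooses $a\in\mathbb R$ and $b\in\mathbb R^m$ with $\|b\|\le t$, and observes a Bernoulli variable of mean $p(a+\langle b,U\rangle)$. After at most $c_1m/\omega(t)^2$ rounds, it lists at most $e^{m/25}$ points. Then the probability that some listed point lies within $\sqrt m/2$ of $U$ is at most $1/2$.*

We now turn to the noise class of [CompSGD]. As usual, a unimodal law may have an atom at its mode. Put

$$\alpha_\kappa(r)=\min\{1,\ \kappa\log(1+r/\kappa)\}.$$

**Theorem 2 (Minimax complexity under a moment bound).** *Let $\kappa\in(0,2]$, $\sigma>0$ and $\alpha=\alpha_\kappa(\tau/\sigma)$.*

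*(a) Let Assumptions 1–3 hold with $\mathbb E|\xi|^\kappa\le\sigma^\kappa$. Suppose $\xi$ is either symmetric and unimodal, or the difference of two i.i.d. variables. Then Algorithm 1 with majority votes achieves the conclusions of Lemma 1 using $O(dK/\alpha^2)$ comparisons. It needs no anchor, and knows only $\kappa$ and $\sigma$ about the noise.*

*(b) Suppose (2) holds with $\alpha$ in place of $\omega(\tau)$. There is a centered, symmetric, unimodal law with $\mathbb E|\xi|^\kappa\le\sigma^\kappa$ for which success with probability $3/4$ on all functions satisfying Assumptions 1 and 2 requires $\Omega(dK/\alpha^2)$ comparisons.*

The proof is in Appendix A.7.

### 2.4 Lower bound discussion

**Dependence on $\kappa$.** If $\tau\le\kappa\sigma$, then $\alpha\asymp\tau/\sigma$, and the complexity is of order $\Delta\sigma^2d^2L^3/\varepsilon^6$. The tails cost nothing in this regime. If instead $\tau/\sigma$ is fixed and $\kappa$ is small, the complexity is of order $dK/(\kappa\log(1/\kappa))^2$, as long as (2) holds.

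**Technical novelty.** A direct mutual-information argument does not prove Lemma 2. After many rounds, the posterior of $U$ may be far more spread out in some direction than the prior, and a query in that direction is unusually informative. We sometimes disclose the queried coordinate exactly, in such a way that the fall in relative entropy pays for the lost dimension. When we do not disclose it, its density is at most $e$ times the prior density.

This is a Gaussian analogue of density restoration in communication complexity (Göös et al., 2017). It uses no derivative of the link. Rajaraman et al. (2024) give different bounds for nonlinear measurements with Gaussian noise. The role of $\omega$ parallels that of the Hellinger modulus of Donoho and Liu (1991).

### 2.5 Anchor-CompSGD: a method for an arbitrary noise law

The oracle may be most sensitive at a gap far from zero. To compare $x^+$ with $x^-$, we first find a third point whose gap to $x^+$ is near that sensitive value. We then compare the third point with $x^-$. Refining indifference through a third alternative goes back to Luce (1956). The search is a simple noisy bisection (see Karp and Kleinberg, 2007).

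For $s\in[-1,1]$, put $y_s=x^++|s|(\bar x-x^+)$. Let $\mathcal P_s(x)$ be the ordered pair $(y_s,x)$ if $s\ge0$, and $(x,y_s)$ if $s<0$.

---
**Algorithm 2** Anchor-CompSGD

**Input:** anchor $\bar x$, level $\beta$, vote size $M$, depth $B$.

Run Algorithm 1. With $x^\pm=x^k\pm h\mathbf e^k$, compute $b^k$ as follows.

1. Set $[l,r]=[-1,1]$.
2. Repeat $B$ times: put $s=(l+r)/2$ and vote on $\mathcal P_s(x^+)$. If the vote is $+1$, set $r=s$. Otherwise set $l=s$.
3. Vote on $\mathcal P_l(x^-)$. Let $b^k$ be this vote if $l\ge0$, and its negative otherwise.

---

**Theorem 3 (Complexity of Anchor-CompSGD).** *Let Assumptions 1–4 hold. Put $t=\vartheta/2$ and*
$$\Lambda=\log\Big(8dK+\frac{AL}{\varepsilon^2}+\frac{L\|\bar x-x^1\|}{\varepsilon}\Big).$$
*In each of the following cases, Algorithm 2 can be tuned to succeed with probability at least $3/4$ using $N$ comparisons.*

*(a) **Known law.** If $|a|\le A$ and $2\delta:=\Theta(a+t)-\Theta(a)>0$, then $N=O(dK\delta^{-2}\Lambda\log\Lambda)$. In particular, if this increment is at least $\omega(t)/2$, then*
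$$N=O\Big(\frac{dK}{\omega(\tau)^2}\,\Lambda\log\Lambda\Big).$$

*(b) **Unknown law.** If one knows only that $\mathbb P(|\xi|\ge A)\le1/4$, then*
$$N=O\Big(dK\Big[1+\frac{A^2}{\tau^2}\Big]\Lambda\log\Lambda\Big).$$

**Proposition 1 (The anchor cannot be omitted in general).** *Let $\xi=\pm\sigma$ with equal probabilities, and suppose $L_0>0$ and $8\varepsilon^2/L_0<\min\{\sigma,\Delta\}$. Under Assumptions 1–3 alone, every algorithm succeeds with probability at most $1/3$ on some function, whatever its number of comparisons.*

Both proofs are in Appendix A.8.

### 2.6 Anchor-CompSGD discussion

**Optimality.** For every law, a point $a$ with increment at least $\omega(t)/2$ exists by definition. Hence, in the range (2) and with an anchor that reaches $a$, Theorems 1 and 3(a) agree up to $\Lambda\log\Lambda$.

**Skewed heavy tails.** Under a moment bound, Theorem 3(b) applies with $A=4^{1/\kappa}\sigma$. For fixed $\kappa$ and $L_1=0$, this gives $\tilde O(d^2\varepsilon^{-6})$ comparisons without any shape condition. For $\kappa<2$, this improves both exponents of the function-value bound in (1), at the price of a fixed law and an anchor.

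**Limitations.** Our lower bound does not cover $L_0=0$ or $d\ll K$. We do not treat Lipschitz noise, and the success probability is constant. We also leave open whether the rate in Theorem 3(a) can be reached without knowing the law.

## 3 Examples

Consider a fixed shape with scale $\sigma\ge\tau$. The last column below is a lower bound in the range (2). It is attained up to logarithms when the law is known and an anchor of sufficient reach is given. Constants may depend on the shape, and shifting the noise does not change $\omega$.

| Noise law | Order of $\omega(\tau)^2$ | Comparisons |
|---|---|---|
| Gaussian, logistic, Student, Cauchy | $(\tau/\sigma)^2$ | $\Delta\sigma^2d^2L^3\varepsilon^{-6}$ |
| Uniform, exponential, Pareto | $\tau/\sigma$ | $\Delta\sigma d^{3/2}L^2\varepsilon^{-4}$ |
| Log-logistic of shape $\nu\in(0,2]$ | $(\tau/\sigma)^\nu$ | $\Delta\sigma^\nu d^{1+\nu/2}L^{1+\nu}\varepsilon^{-2-2\nu}$ |
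| Any law with an atom | $1$ | $\Delta dL\varepsilon^{-2}$ |

**Computing the moduli.** In the first row, $\Theta'=p'/(2\sqrt{p(1-p)})$ is positive, continuous and $O(1/\sigma)$.

For the second and fourth rows, use
$$\sin^2(\Theta_2-\Theta_1)\le p_2-p_1\le\Theta_2-\Theta_1,\qquad p_i=\sin^2\Theta_i,\quad p_1\le p_2.$$
A bounded density gives $\omega(\tau)^2=O(\tau/\sigma)$, and an interval at an endpoint of the support attains this order. An atom makes $\omega(\tau)$ at least its mass.

In the third row, $\arcsin\sqrt{F(x)}=\arctan\big((x/\sigma)^{\nu/2}\big)$ is concave for $x\ge0$. Therefore $\omega(\tau)=\arctan\big((\tau/\sigma)^{\nu/2}\big)$.

**Lopsided comparisons are necessary.** Uniform noise on $[-\sigma,\sigma]$ belongs to the class of [CompSGD]. Consider an algorithm that, on every admissible function, only queries gaps of absolute value at most $\sigma/2$. Its behavior is unchanged if the noise density outside $[-\sigma/2,\sigma/2]$ is replaced by $(2\sigma)^{-1}e^{1-2|x|/\sigma}$. The new law has $\omega(\tau)\asymp\tau/\sigma$. When (2) holds for this law, the algorithm must therefore pay the first-row cost. The faster second-row rate requires comparing points of very different value.

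## References

- [CompSGD] *CompSGD: Robust Comparison-Based Approach for Zeroth-Order Optimization under $(L_0,L_1)$-Smoothness and Heavy-Tailed Noise.* Manuscript.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- E. M. Chayti, T. El Bakkali, O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons. arXiv:2602.05622, 2026.
- Q. Chen, K. Scheinberg, Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- T. El Bakkali, R. Bouftini, Q. Zhang, O. Saadi. Noisy pairwise-comparison random search for smooth nonconvex optimization. arXiv:2601.21166, 2026.
- M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- K. Jamieson, R. Nowak, B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.
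- R. Karp, R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.
- R. D. Luce. Semiorders and a theory of utility discrimination. *Econometrica*, 1956.
- N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*, 2024.
- A. Saha, T. Koren, Y. Mansour. Dueling convex optimization with general preferences. *ICML*, 2025.
- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
- Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

# A Theoretical details and proofs

## A.1 $(L_0,L_1)$-smoothness

**Lemma 3.** *Let Assumptions 1 and 2 hold, and put $r_0=\varepsilon/(4L)$ and $G=\|\nabla f(x)\|$. On the ball of radius $r_0$ about $x$, the gradient is $\ell_x$-Lipschitz, where $\ell_x=2L(G+\varepsilon)/\varepsilon$. For $x'$ in this ball,*
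$$|f(x')-f(x)|\le\Big(\varepsilon+\frac{7L}{\varepsilon}\big(f(x)-f^*\big)\Big)\|x'-x\|.\tag{3}$$

*Proof.* Let $\bar G$ be the largest gradient norm on the ball. Then $\ell=L_0+L_1\bar G$ is a Lipschitz constant there, and $\bar G\le G+\ell r_0$. Since $L_1r_0\le1/4$, we get $\ell\le\frac43(L_0+L_1G)\le\ell_x$.

A step of length $r_0$ against the gradient gives $f^*\le f(x)-r_0G+r_0(G+\varepsilon)/4$. Hence $G\le\frac{16L}{3\varepsilon}(f(x)-f^*)+\frac\varepsilon3$. Substituting this into $|f(x')-f(x)|\le\big(G+(G+\varepsilon)/4\big)\|x'-x\|$ proves (3). ∎

## A.2 Technical lemmas

We use the following standard facts. Let $\mathbf e$ be uniform on the unit sphere of $\mathbb R^D$ with $D\ge2$. For a unit vector $v$, a number $t>0$ and a $C^1$ function $H$,

$$\mathbb E|\langle v,\mathbf e\rangle|\ge\frac{3}{4\sqrt D},\qquad \mathbb P(\langle v,\mathbf e\rangle>t)\le e^{-Dt^2/2},\qquad \operatorname{Var}H(\mathbf e)\le\frac{\mathbb E\|\nabla H(\mathbf e)\|^2}{D-1}.\tag{4}$$

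For any reference law $Q$ on the relevant space, mutual information and relative entropy satisfy

$$I(Z;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|Z}\|Q),\qquad \mathbb E\,\mathrm{KL}(P_{Z|Y}\|Q)=\mathrm{KL}(P_Z\|Q)+I(Z;Y).\tag{5}$$

For any event $E$,

$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.\tag{6}$$

**Lemma 4 (Votes).** *Consider a vote at level $\beta$ on a pair with gap $a$. If $|\Theta(a)-\beta|\ge\delta>0$, the vote equals $\operatorname{sign}(\Theta(a)-\beta)$ with probability at least $1-e^{-M\delta^2}$.*

*Proof.* Chernoff's bound gives error probability at most $\exp\big(-M\,\mathrm{KL}(\mathrm{Ber}(\sin^2\beta)\|\mathrm{Ber}(p(a)))\big)$. The Hellinger affinity of these two laws is $\cos(\beta-\Theta(a))$. By Jensen's inequality, the divergence is at least $-2\log\cos(\beta-\Theta(a))\ge\delta^2$. ∎

**Lemma 5 (Information in one comparison).** *There is an absolute constant $C_0$ such that, for all $a\in\mathbb R$ and $0<t'\le t$, some $q\in(0,1)$ satisfies*
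$$\mathbb E_{Z\sim N(0,1)}\,\mathrm{KL}\big(\mathrm{Ber}(p(a+t'Z))\,\|\,\mathrm{Ber}(q)\big)\le C_0\,\omega(t)^2.$$

*Proof.* Write $\omega=\omega(t)$. Let $\beta$ be the point of $[\omega/2,\pi/2-\omega/2]$ closest to $\Theta(a)$, and set $q=\sin^2\beta$. Then $\sin2\beta\ge\omega/2$. By subadditivity, $X=\Theta(a+t'Z)-\beta$ satisfies $|X|\le(|Z|+2)\omega$.

Relative entropy is at most the $\chi^2$ divergence, which equals
$$\frac{4\sin^2X\,\sin^2(2\beta+X)}{\sin^22\beta}\le4X^2\Big(1+\frac{|X|}{\sin2\beta}\Big)^2\le4\omega^2(|Z|+2)^2(2|Z|+5)^2.$$
Taking expectations proves the claim. ∎

**Lemma 6 (Density restoration).** *Let $\rho$ be a probability density with respect to a probability measure $\mathcal G$, with $\int\rho\log\rho\,d\mathcal G<\infty$. There are $w\in[0,1]$ and a probability density $\tilde\rho\le e$ such that $w\tilde\rho\le\rho$ and*
$$\int\rho\log\rho\,d\mathcal G\ \ge\ w\int\tilde\rho\log\tilde\rho\,d\mathcal G+(1-w).$$

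*Proof.* If $\mathcal G(\rho>0)\le1/e$, Jensen's inequality shows that the left side is at least $1$. Take $w=0$ and $\tilde\rho=1$.

Otherwise, by continuity there is a smallest $\lambda>0$ with $\int\min\{\rho/\lambda,1\}\,d\mathcal G=1/e$. Set
$$w=\int\min\{\rho,\lambda\}\,d\mathcal G=\frac\lambda e,\qquad\tilde\rho=\frac{\min\{\rho,\lambda\}}w.$$
Then $\tilde\rho\le e$. The excess $\rho-w\tilde\rho$ has mass $1-w$ and is supported where $\tilde\rho=e$. Nonnegativity of relative entropy gives
$$\int\rho\log\rho\,d\mathcal G\ge\int\rho\log\tilde\rho\,d\mathcal G=w\int\tilde\rho\log\tilde\rho\,d\mathcal G+(1-w).\qquad∎$$

## A.3 Proof of Lemma 1

Condition on the past and drop the index $k$. Put $G=\|\nabla f(x)\|$ and write $D=2h\langle\nabla f(x),\mathbf e\rangle+H(\mathbf e)$. The remainder $H$ is odd, and $\|\nabla H\|\le2\ell_xh^2$ on the sphere. By (4), $\mathbb E|H|\le3\ell_xh^2/\sqrt d$.

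The hypothesis on the guess gives $\mathbb E[bD\mid\mathbf e]\ge\frac12|D|-\frac32\vartheta$, whether or not $|D|\ge\vartheta$. Therefore
$$\mathbb E\big[b\langle\nabla f(x),\mathbf e\rangle\big]\ge\frac12\mathbb E|\langle\nabla f(x),\mathbf e\rangle|-\frac{3(\mathbb E|H|+\vartheta)}{4h}\ge\frac1{\sqrt d}\Big(\frac38G-\frac94\ell_xh-\frac34c_0\varepsilon\Big).$$

The second-order error of the step is at most $\ell_x\gamma^2/2$, and $\ell_xh=2c_0(G+\varepsilon)$. Hence
$$\mathbb E f(x-\gamma b\mathbf e)\le f(x)-\frac\gamma{\sqrt d}\Big(\frac G3-\frac\varepsilon{80}\Big).\tag{7}$$

We have $T=\lceil80\Delta\sqrt d/(\gamma\varepsilon)\rceil$. Summing (7) therefore bounds the expected average gradient norm by $6\varepsilon/80\le\varepsilon/10$.

By (7), the process
$$f(x^k)-f^*+(T+1-k)\frac{\gamma\varepsilon}{80\sqrt d}$$
is a nonnegative supermartingale, and it starts below $3\Delta$. The maximal inequality gives the second claim. ∎

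## A.4 Proof of Lemma 2

Fix the learner's random seed. We introduce an observer who sees all the answers and some extra disclosures. The learner's behavior is unchanged.

The observer maintains a subspace $S$ and knows the projection $P_SU$. Let $\pi$ be its conditional law for $P_{S^\perp}U$, and let $\mathcal G_V$ be the standard Gaussian law on a subspace $V$. Define
$$\Psi=\dim S+\mathrm{KL}(\pi\,\|\,\mathcal G_{S^\perp}).$$
Initially $S=\{0\}$ and $\Psi=0$.

**One round.** We show that $\Psi$ increases by at most $eC_0\omega(t)^2$ in conditional expectation. If $P_{S^\perp}b=0$, the answer tells the observer nothing new about $U$.

Otherwise, put $t'=\|P_{S^\perp}b\|$, $v=P_{S^\perp}b/t'$ and $Z=\langle v,U\rangle$. The answer $Y$ has mean $p(a'+t'Z)$, where $a'$ is known to the observer. Let $\rho$ be the conditional density of $Z$ with respect to $\mathcal G=N(0,1)$. The chain rule gives
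$$\Psi=\dim S+\int\rho\log\rho\,d\mathcal G+\mathbb E\,J(Z).$$
Here $J(z)$ is the relative entropy, with respect to the standard Gaussian, of the conditional law of the remaining coordinates given $Z=z$.

Take $w$ and $\tilde\rho$ from Lemma 6. With probability $1-w\tilde\rho(Z)/\rho(Z)$, disclose $Z$ and add $v$ to $S$. Otherwise announce that nothing is disclosed. Then show $Y$.

All this information depends on $U$ only through $Z$. It does not change the law of the remaining coordinates given $Z$, so the last term of $\Psi$ keeps its expectation. There are two cases for the other terms.

- A disclosure has total probability $1-w$. It removes the middle term and adds $1$ to $\dim S$.
- With probability $w$ nothing is disclosed, and $Z$ then has density $\tilde\rho$. By (5), observing $Y$ makes the expected middle term $\int\tilde\rho\log\tilde\rho\,d\mathcal G+I_{\tilde\rho}(Z;Y)$.

Since $\tilde\rho\le e$, Lemma 5 and (5) give $I_{\tilde\rho}(Z;Y)\le eC_0\omega(t)^2$. Lemma 6 now proves the claimed bound on the increment.

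**The final list.** Take $c_1=1/(300C_0)$. At the end $\mathbb E\Psi\le m/100$, so $\Psi\le m/25$ with probability at least $3/4$. On this event, $m'=\dim S^\perp\ge24m/25$.

For $X\sim\mathcal G_{S^\perp}$ and any $u\in S^\perp$,
$$\mathbb P\big(\|X-u\|\le\sqrt m/2\big)\le e^{m/8}\,\mathbb Ee^{-\|X-u\|^2/2}\le e^{m/8}2^{-m'/2}\le e^{-m/5}.$$
The balls about the projected list points thus have total Gaussian mass at most $e^{-4m/25}$. By (6), their mass under $\pi$ is at most
$$\frac{m/25+\log2}{4m/25}\le\frac13.$$
The overall probability is at most $\frac14+\frac34\cdot\frac13=\frac12$. ∎

## A.5 The hard function

Let $m=\lfloor d/2\rfloor$ and $1\le n\le d/4$, and write $x=(w,y)\in\mathbb R^{d-m}\times\mathbb R^m$. The function depends on orthonormal vectors $v_1,\dots,v_n\in\mathbb R^{d-m}$ and on vectors $u_1,\dots,u_n\in\mathbb R^m$. Put
$$z_i=\langle v_i,w\rangle,\qquad\eta=\frac1{50},\qquad\theta=\frac{\eta^2}{512},\qquad R=16\sqrt n.$$

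Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Define the base function
$$\Phi(t)=\int_0^t\min\{2(s-\theta)_+,8\}\,ds,\qquad g^{\rm base}(x)=\frac12\|x\|^2-\chi\Big(\frac{\|w\|}R\Big)\sum_{i=1}^n\Phi(z_i).$$

With the convex sets $\mathcal C_i=\{z\in\mathbb R^n:z_j\ge7\text{ for }j<i,\ z_i\le1\}$, define
$$G_i=\chi\Big(\frac{\|w\|}R\Big)\,\chi\big(\operatorname{dist}(z,\mathcal C_i)\big),$$
$$X_i=\eta\,\chi(\|y\|)\,\langle u_i,y\rangle,\qquad Y_i=8\theta\,\chi\big(4\|y/\eta-u_i\|\big)\sin z_i,$$
and
$$g=g^{\rm base}-\sum_{i=1}^nG_i\,(X_i+Y_i).\tag{8}$$

The base function holds each $z_i$ near $0$ or $8$. The gate $G_i$ selects the first coordinate near $0$. The term $X_i$, which is linear in $u_i$, pulls $y$ toward $\eta u_i$. Only near that location does $Y_i$ push $z_i$ forward.

**Lemma 7.** *Suppose $\|u_i\|\le2$ for all $i$. Then:*

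1. *$\nabla g$ is $\ell$-Lipschitz for an absolute constant $\ell$.*
2. *$g(0)=0$, and $g(x)\ge-16\,\#\{i:z_i>\theta\}-1\ge-17n$.*
3. *If $\|\nabla g(x)\|\le2\theta$, then $g(x)<-15n$.*

*Proof.* (1) The function $\sum_i\Phi(z_i)$ has a $2$-Lipschitz gradient of norm at most $8\sqrt n$. Its value is at most $R^2$ when $\|w\|\le2R$. The radial cutoff has first and second derivatives $O(R^{-1})$ and $O(R^{-2})$. Thus $\nabla g^{\rm base}$ has an absolute Lipschitz constant.

The distance to a convex set has a gradient with local Lipschitz constant $O(1)$ wherever that distance is at least $1$. Hence $G_i$, $X_i$ and $Y_i$ have values, gradients and gradient Lipschitz constants bounded by absolute constants. The sets $\mathcal C_i$ are at distance at least $6$ from one another. So at most one gate is nonzero near any point, which proves (1).

(2) The quantity $t^2/2-\Phi(t)$ is nonnegative for $t\le\theta$ and is always at least $-16$. Also $\Phi\ge0$, and the sum in (8) has absolute value at most $4\eta+8\theta<1$.

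(3) We have
$$|X_i|\le4\eta,\quad\|\nabla X_i\|\le10\eta,\quad|Y_i|,\ \|\nabla_wY_i\|\le8\theta,\quad\|\nabla_yY_i\|\le\eta/8,\quad\|\nabla G_i\|\le3.$$
The sum in (8) therefore has gradient norm at most $23\eta$. If $\|\nabla g(x)\|\le2\theta$, it follows that $\|\nabla g^{\rm base}(x)\|\le1/2$. In particular, $\|y\|\le1/2$.

When $\|w\|\ge R$, the radial derivative of $g^{\rm base}$ in $w$ is at least $\|w\|-8\sqrt n\ge8$. Hence $\|w\|<R$, and $|z_i-\Phi'(z_i)|\le1/2$ for every $i$.

The function $t-\Phi'(t)$ equals $t$, $2\theta-t$ and $t-8$ on the three intervals separated by $\theta$ and $4+\theta$. So every $z_i$ lies within $1/2+2\theta<1$ of $0$ or $8$.

Suppose some $z_i$ is near $0$, and take the first such index. Near $x$ we have $G_i=1$, and the other gates vanish. Then
$$\nabla_yg=y-\eta u_i-\nabla_yY_i,$$
so $\|y-\eta u_i\|\le\eta/8+2\theta<\eta/4$. The cutoff in $Y_i$ thus equals $1$, and
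$$\langle\nabla_wg,v_i\rangle=z_i-\Phi'(z_i)-8\theta\cos z_i\le\theta-4\theta<-2\theta.$$
This contradicts $\|\nabla g(x)\|\le2\theta$.

Consequently every $z_i$ is near $8$, and all gates vanish. Since $\Phi(8)=48-8\theta$,
$$g(x)=n(-16+8\theta)+\tfrac12\|\nabla g^{\rm base}(x)\|^2<-15n.\qquad∎$$

To handle small $L_0$, we flatten the low levels. Let $\psi$ be the $C^1$ function with $\psi(t)=t$ for $t\ge-5n$ and
$$\psi'(t)=\exp\Big(\frac{\max\{t+5n,\,-10n\}}{\sqrt n}\Big)\qquad\text{for }t\le-5n.$$

**Lemma 8.** *Under the hypothesis of Lemma 7, we have $\psi\circ g\ge g$, and $\psi\circ g$ is $(\ell e^{-10\sqrt n},\ell')$-smooth, where $\ell'=\ell/(2\theta)+\sqrt{24\ell}$.*

*Proof.* The inequality follows from $\psi'\le1$. The gradient $\psi'(g)\nabla g$ is locally Lipschitz. We bound its pointwise Lipschitz constant in three regions.

- Where $g<-15n$, it is at most $\ell e^{-10\sqrt n}$.
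- Where $g>-5n$, it is at most $\ell$.
- Where $-15n\le g\le-5n$, it is at most $\psi'(g)\big(\ell+\|\nabla g\|^2/\sqrt n\big)$. In this region $\|\nabla g\|^2\le2\ell(g-\inf g)\le24\ell n$.

In the last two regions, $\|\nabla g\|>2\theta$ by Lemma 7. Both bounds are therefore at most $\ell'\psi'(g)\|\nabla g\|$. Integrating along a segment gives the inequality in Assumption 2. ∎

## A.6 Proof of Theorem 1

**Scaling.** Translate so that $x^1=0$, and set
$$r_1=\frac{2\ell'\varepsilon}L,\qquad s_0=\frac{\varepsilon r_1}{2\theta},\qquad n=\Big\lfloor\frac\Delta{17s_0}\Big\rfloor.$$
Under (2) with $C$ large, $n\asymp K$ and $n\le d/4$.

Take $\tilde g=g$ if $L_0\ge L/2$, and $\tilde g=\psi\circ g$ otherwise. Let $f(x)=s_0\tilde g(x/r_1)$. Suppose for now that all $\|u_i\|\le2$. Then Assumption 1 holds by Lemma 7.

In the first case, $\nabla f$ is $(L/2)$-Lipschitz. In the second case, $f$ is $\big(\frac L2e^{-10\sqrt n},\frac L{2\varepsilon}\big)$-smooth and $L/(2\varepsilon)\le L_1$. So Assumption 2 holds in both cases if $c$ in (2) is small enough.

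From now on we describe points in the coordinates of $g$. By Lemma 7, at any point with $g\ge-5n$, the objective equals $s_0g$ and has gradient norm greater than $\varepsilon$.

Also, $g(0,y)=\|y\|^2/2$ for $\|y\|\ge2$, whatever the hidden vectors are. An anchor of any reach can thus be supplied without revealing anything.

**A simulated run.** Draw $(v_i)$ as a uniformly random orthonormal frame. Independently, draw i.i.d. vectors $u_i\sim N(0,I_m/m)$.

Let $g_k$ be formula (8) with $z_j$ replaced by $0$ for all $j\ge k$. It depends only on $v_1,\dots,v_{k-1}$ and $u_1,\dots,u_k$. It is affine in $u_k$, with a coefficient vector of norm at most $2\eta$.

The simulation has stages $k=1,\dots,n'$, where $n'=\lfloor n/4\rfloor$. A query in stage $k$ is handled as follows.

- If neither point satisfies $\|y/\eta-u_k\|<1/2$, answer with the oracle for $s_0g_k$.
- Otherwise, answer with the oracle for $s_0(g_k-G_kY_k)$ and end the stage.

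For this analysis, extend the algorithm with dummy queries after it stops.

**Stages are long.** The history before stage $k$ depends only on hidden vectors of smaller index. Given that history and those vectors, $U=\sqrt m\,u_k$ is standard Gaussian. Every gap of $s_0g_k$ has the form $a+\langle b,U\rangle$, where $a$ and $b$ are known and
$$\|b\|\le t:=s_0/\sqrt m\asymp\tau.$$

Put $N_0=\lfloor c_1m/\omega(t)^2\rfloor\asymp d/\omega(\tau)^2$. By (2), $m\ge60$ and $2N_0\le e^{m/25}$.

Imagine answering the next $N_0$ queries with $s_0g_k$ unconditionally. Apply Lemma 2 to the list of the $2N_0$ vectors $\sqrt m\,y/\eta$. This run makes the same queries as the simulation, up to and including the query that ends the stage. So the stage lasts more than $N_0$ queries with conditional probability at least $1/2$.

Let the budget be $N\le N_0n'/4$. Completing all stages within this budget requires at most $n'/4$ long stages. By domination with a binomial variable and Hoeffding's inequality, this has probability at most $e^{-n'/8}$.

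**The simulation is faithful.** Call a point chosen in stage $k$ *blind* if $\|w\|\ge2R$, or if $z_j\le\theta$ for all $j\ge k$. This definition also applies to the output.

Fix a query number and a stage $k$. Whether that query is made in stage $k$, and its points if so, are determined by $v_1,\dots,v_{k-1}$, the vectors $u_i$, and the randomness of the algorithm and oracle. The same holds for the output.

Given these variables, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. By (4) and a union bound, some point fails to be blind with probability at most
$$(2N+1)\,n^2\exp\Big(-\frac{\theta^2d}{8192\,n}\Big).$$

At a blind point in stage $k\le n'$, we have $g=g_k-G_kY_k$, and $Y_k=0$ unless $\|y/\eta-u_k\|<1/2$. If all $\|u_i\|\le2$, we also have $g\ge-4n-1\ge-5n$ there. Hence, with shared randomness, the simulated and true runs agree while their points are blind. A blind output is not $\varepsilon$-stationary.

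**Conclusion.** Some $\|u_i\|$ exceeds $2$ with probability at most $ne^{-m/2}$. Under (2), each of the three exceptional probabilities above is at most $1/12$.

Thus, with probability at least $3/4$, the function is admissible and the algorithm fails. By averaging, some fixed admissible function has failure probability at least $3/4$. Finally, $N_0n'/4\asymp dK/\omega(\tau)^2$. ∎

## A.7 Proof of Theorem 2

**A concentration estimate.** Let $Q=\sup_a\mathbb P(a\le\xi<a+t)$. We claim that the moment bound implies
$$Q\ge\alpha_\kappa(t/\sigma)/12.\tag{9}$$

We may assume $Q\le1/2$. Covering $(-x,x)$ by intervals of length $t$ gives $\mathbb P(|\xi|<x)\le Q(1+2x/t)$. So $|\xi|$ stochastically dominates $\frac t{2Q}(V-Q)_+$, where $V$ is uniform on $[0,1]$. Therefore
$$\sigma^\kappa\ge\Big(\frac t{2Q}\Big)^\kappa\frac{(1-Q)^{1+\kappa}}{1+\kappa}.$$

Using $(1+\kappa)^{1/\kappa}\le e$ and $-\log(1-Q)\le2Q$, we obtain $t/\sigma\le6Qe^{6Q/\kappa}$. Since $1+xe^x\le e^{2x}$ for $x\ge0$, this gives $1+t/(\kappa\sigma)\le e^{12Q/\kappa}$, which proves (9).

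**Part (a).** Both types of noise are symmetric. We check that both satisfy $\mathbb P(|\xi|<t)\ge Q/3$.

For symmetric unimodal noise, even $\mathbb P(|\xi|\le t/2)\ge Q$.

For $\xi=\zeta-\zeta'$ with $\zeta,\zeta'$ i.i.d., let $q_j=\mathbb P(jt\le\zeta<(j+1)t)$. Then $\mathbb P(|\xi|<t)\ge\sum_jq_j^2$. The event $a\le\xi<a+t$ allows at most three values for the difference of the cell indices. By Cauchy–Schwarz, $Q\le3\sum_jq_j^2$.

Take $t=\vartheta$. By (9) and the concavity of $\alpha_\kappa$,
$$\mathbb P(|\xi|<\vartheta)\ge\alpha':=c_0^2\alpha/36.$$
Symmetry then gives $\Theta(\vartheta)\ge\pi/4+\alpha'/2$ and $\Theta(-\vartheta)\le\pi/4-\alpha'/2$. By Lemma 4, majority votes of size $O(\alpha^{-2})$ satisfy the hypothesis of Lemma 1.

**Part (b).** If $\alpha=1$, take $\xi=0$ and apply Theorem 1.

Otherwise, put $r=\tau/\sigma$ and $S=\sigma(1+r/\kappa)/\sqrt2$. Let $\xi=0$ with probability $\alpha$. With the remaining probability, draw $\xi$ from the density $e^{-|x|/S}/(2S)$. This law is centered, symmetric and unimodal, and
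$$\mathbb E|\xi|^\kappa\le(1-\alpha)(\sqrt2S)^\kappa\le e^{-\alpha}\sigma^\kappa(1+r/\kappa)^\kappa=\sigma^\kappa.$$

Away from zero, $\Theta'\le1/(2S)$. At zero, $\Theta$ jumps by $\arcsin\alpha$. Moreover,
$$\frac\tau S=\sqrt2\,\kappa\,\frac{r/\kappa}{1+r/\kappa}\le\sqrt2\,\alpha.$$
Hence $\alpha\le\omega(\tau)\le3\alpha$, and Theorem 1 applies. ∎

## A.8 Proofs of Theorem 3 and Proposition 1

**A common setting.** Suppose there are numbers $a_-$ and $a_+=a_-+t$ with
$$|a_\pm|\le A+\Delta,\qquad\Theta(a_-)\le\beta-\delta,\qquad\Theta(a_+)\ge\beta+\delta.\tag{10}$$

Take $M=\lceil\delta^{-2}\log(4(B+1))\rceil$. By Lemma 4, with probability at least $3/4$, every vote in one iteration returns $-1$ if its gap is at most $a_-$, and $+1$ if its gap is at least $a_+$. Call such an iteration *good*.

**One good iteration.** Assume $f(x^k)-f^*\le30\Delta$. By (3) and $K\ge1$, we have $f(x^+)-f^*\le31\Delta$. Thus $f(\bar x)-f(x^+)\ge A+\Delta$.

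Let $\Gamma(s)$ be the gap of $\mathcal P_s(x^+)$. The inequalities
$$\Gamma(l)<a_+,\qquad\Gamma(r)>a_-$$
hold initially and are preserved by the bisection. No monotonicity of $\Gamma$ is needed.

After the first split, either $l\ge0$ or $r\le0$. In the first case, $f(y_l)-f^*\le32\Delta+A$. In the second case, the same bound holds for $y_r$. At the end of the bisection,
$$\|y_l-y_r\|\le2^{1-B}\big(\|\bar x-x^1\|+T\gamma+h\big).$$
We can choose $B=O(\Lambda)$ so that the right side is at most
$$\min\Big\{r_0,\ \frac t{\varepsilon+7L(32\Delta+A)/\varepsilon}\Big\}.$$
Then (3) gives $|\Gamma(r)-\Gamma(l)|\le t$, and hence $a_--t<\Gamma(l)<a_+$.

The final vote has gap $\Gamma(l)+D_k$ if $l\ge0$, and $\Gamma(l)-D_k$ otherwise. Adding at least $2t$ to $\Gamma(l)$ puts the gap above $a_+$. Subtracting at least $2t$ puts it below $a_-$. So $b^k$ is correct whenever $|D_k|\ge2t=\vartheta$.

**The whole run.** Consider an auxiliary run that uses the exact sign whenever $f(x^k)-f^*>30\Delta$. Lemma 1 applies to it. Its output fails with probability at most $1/10$, and it differs from the true run with probability at most $1/10$.

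Under (10), Algorithm 2 therefore succeeds with probability at least $4/5$. Its cost is
$$T(B+1)M=O(dK\delta^{-2}\Lambda\log\Lambda).$$

**Part (a).** Take $a_-=a$, and let $\beta$ be the midpoint of $\Theta(a)$ and $\Theta(a+t)$. Condition (10) holds because $t\le\Delta$. The second statement follows from $\omega(t)\ge c\,\omega(\tau)$.

**Part (b).** Here $\Theta(-A)\le\pi/6$ and $\Theta(A)\ge\pi/3$. Put
$$J=\lceil2A/t\rceil,\qquad a_j=-A+jt\quad(0\le j\le J),\qquad\delta=\frac1{100(J+1)}.$$
Draw $\beta$ once, uniformly from $[\pi/6,\pi/3]$.

The probability that $\beta$ lies within $\delta$ of some $\Theta(a_j)$ is at most $12(J+1)\delta/\pi<0.04$. Otherwise, two consecutive grid points satisfy (10), and the algorithm does not need to know which ones. The total failure probability is below $1/5+0.04<1/4$. Finally, $\delta^{-2}=O(1+A^2/\tau^2)$. ∎

**Proof of Proposition 1.** Draw $\varphi$ uniformly from $[0,2\pi]$, and let
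$$f(x)=\frac{4\varepsilon^2}{L_0}\cos\Big(\frac{L_0x_1}{2\varepsilon}+\varphi\Big),$$
where $x_1$ is the first coordinate. This function is $L_0$-smooth, and its oscillation is less than $\min\{\sigma,\Delta\}$.

Every answer is therefore a fair coin, so the output is independent of $\varphi$. The gradient norm at the output has the law of $2\varepsilon|\sin\varphi|$, which is at most $\varepsilon$ with probability $1/3$. Averaging gives a fixed $\varphi$ with the stated property. ∎
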